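# Can a Graph Prompt Be Found? A Sharp Computational Threshold for Frozen Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph prompting adapts a frozen graph neural network by optimizing a small addition to its input. Existing theory says that an error-free prompt exists whenever the weights have full rank, but not whether it can be computed. We settle this question for Leaky-ReLU graph convolutional networks (GCNs), up to boundary cases. The answer depends on one angle $\Phi$, an explicit function of the activation slope, the depth and the condition number of the weights. **First**, on a single graph, the error-free prompt is unique and computable to any precision in polynomial time when $\Phi<\pi$. When $\Phi>\pi$ it still exists, but finding it is PPAD-complete. **Second**, the same threshold governs a prompt shared by a batch of graphs. Below it, the optimal training error can be approximated within a constant factor. Above it, approximation within a polynomial factor is NP-hard, even for two graphs. **Third**, hardness does not require designed weights. For every slope and every depth of at least two, it holds for all polynomially conditioned wide models whose second layer stays near a typical Gaussian initialization. The hard instance is then carried entirely by the graph and the target.

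## 1 Introduction

In the "pre-training and prompting" paradigm, a graph model is trained once and then frozen. A downstream task is handled by learning a vector added to the node features, as in GPF (Fang et al., 2023), or tokens inserted into the graph, as in All-in-One (Sun et al., 2023). The attraction is computational: a prompt has few parameters, so it should be easy to fit.

Wang, Sun and Cheng (2025) explain prompting through *bridge graphs*, which are inputs on which the frozen model returns the embedding that the downstream task needs. They ask how difficult it is to find a bridge graph with a prompt, and they measure the difficulty by the error of the best prompt. For a full-rank GCN on one graph this error is zero, and in their experiments gradient descent approaches it. Their guarantees concern an optimal prompt, however, and do not say whether an efficient algorithm can reach one.

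This paper determines when it can. We attach to each class of models an angle $\Phi$, its *aperture*, and prove three results.

**First**, the single-graph problem changes from polynomial time to PPAD-complete at $\Phi=\pi$ (Theorem 2). Above the threshold, finding a prompt that is guaranteed to exist is as hard as computing a Nash equilibrium. For two layers with orthogonal weights, the change occurs at slope $3-2\sqrt2\approx0.172$. The common slopes $0.2$ and $0.01$ lie on opposite sides of it.

**Second**, training one prompt on a batch changes at the same point, from constant-factor approximable to NP-hard to approximate within a polynomial factor (Theorem 3).

**Third**, wide models near Gaussian initialization are individually hard (Theorem 4). Given such a model, we write an arbitrary instance of a hard problem into a graph without changing any weight.

Thus full rank decides whether a prompt exists, while a much stronger geometric condition is needed to guarantee that it can be found. All proofs are in the appendix.

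## 2 Background

**Graph Prompt.** Let $\sigma(t)=\max(t,\alpha t)$ with slope $\alpha\in(0,1)$. A *model* consists of $L$ invertible matrices $W_1,\dots,W_L\in\mathbb R^{F\times F}$. A graph $G$ has node features $x_i\in\mathbb R^F$, a nonnegative diffusion matrix $S$, pooling weights $w\ge0$ and prompt coefficients $c\ge0$. For a prompt $p\in\mathbb R^F$, put

$$
h_i^0=x_i+c_ip,\qquad h_i^l=\sigma\Big(W_l\sum_jS_{ij}h_j^{l-1}\Big),\qquad \Psi_G(p)=\sum_iw_ih_i^L .
$$

We assume $\lambda_G:=w^\top S^Lc>0$, which says that the prompt reaches the readout. In computational statements all data are rational. The depth and slope are fixed, while the width and the graph grow.

**GPF and All-in-One.** GPF is the case $c=\mathbf 1$. A single All-in-One token with a prescribed inserting pattern is the case where $c$ is the indicator of the token node. This common form is taken from Wang, Sun and Cheng (2025, Lemma 1).

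Our algorithms work for all $S,w,c$. Our hardness results hold for GPF on simple regular graphs, with mean or sum pooling. There, $S$ may be $\mathbf A+I$, its row normalization or its symmetric normalization, where $\mathbf A$ is the adjacency matrix. They also hold for a single token under mean aggregation.

**Motivations.** Fang et al. (2023) obtain error-free prompts for linear models, and Wang, Sun and Cheng (2025) extend existence to nonlinear full-rank models. Work on soft prompts for transformers likewise concentrates on what prompts can express (Wang et al., 2023; Meyer et al., 2025; Hsu and Lai, 2026). Yu et al. (2026) prove NP-completeness for the different problem of choosing a discrete transformer prompt.

The closest computational work concerns network inversion. Lei et al. (2019) show that inverting ReLU networks is NP-hard, whereas full-rank Leaky-ReLU networks can be inverted one layer at a time. Froese et al. (2025) and Myrisiotis (2026) determine the complexity of deciding whether a ReLU network is surjective. Those hardness results do not apply here, because our weights and activations are invertible and a solution always exists. The difficulty comes only from averaging over nodes. To our knowledge, no earlier work gives a tractability threshold or PPAD-hardness for graph prompting.

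## 3 Why Is a Bridge Graph Hard to Find? A Geometric Perspective

### 3.1 Perspective from Fixed Points

**Definition 1 (Bridge Prompt).** Given a model, a graph $G$ and a target $y\in\mathbb R^F$, an *$\epsilon$-bridge prompt* is a vector $p$ with $\|\Psi_G(p)-y\|\le\epsilon$. It is *error-free* if $\epsilon=0$.

The target plays the role of the downstream embedding $C(G)$ of Wang, Sun and Cheng (2025).

**Theorem 1.** *Every model, graph and target admit an error-free prompt. Computing one is in PPAD.*

The existence statement appears as Theorems 3 and 4 of Wang, Sun and Cheng (2025). Their argument replaces the node-dependent offsets by a rank-one matrix at each layer, a step justified there only for a layer followed directly by the readout. We give a short proof by Brouwer's theorem, in the spirit of the surjectivity arguments of Jiang and Haghtalab (2025). Our next question is: *can the fixed-point theorem be replaced by an algorithm?*

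### 3.2 Measuring the Difficulty by an Aperture

Move the prompt in some direction. At each node, the activation multiplies this displacement by a diagonal matrix with entries in $[\alpha,1]$. Such a matrix turns a vector by at most

$$
\beta=\arcsin\frac{1-\alpha}{1+\alpha},
$$

the operator angle of Gustafson (1968). Different nodes turn the displacement differently, so their responses fill a cone. A badly conditioned weight matrix widens this cone further.

**Definition 2 (Aperture).** For $\kappa\ge1$, let $T(\varphi)=\arctan(\kappa\tan\varphi)$ if $\varphi<\pi/2$, and $T(\varphi)=\varphi$ otherwise. Put

$$
\varphi_1=\beta,\qquad \varphi_{l+1}=T(\varphi_l)+\beta,\qquad \Phi(\alpha,\kappa,L)=2\varphi_L .
$$

If $\Phi<\pi$, the responses lie in an open half-space and cannot cancel when pooled. This bound ignores the fact that the activation matrices within a layer are all diagonal in the same basis. Nevertheless, it turns out to be exact.

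## 4 The Computational Threshold of Graph Prompting

In Theorems 2 and 3, fix $L\ge1$ and rational numbers $\alpha\in(0,1)$ and $\kappa\ge1$. The input is a model whose matrices $W_2,\dots,W_L$ have condition number at most $\kappa$, together with graphs and targets. When $\Phi<\pi$, write

$$
\Gamma=\frac{\kappa^{L-1}}{\alpha^L\cos(\Phi/2)} .
$$

### 4.1 The Threshold on a Single Graph

**Theorem 2.**

*(a) If $\Phi<\pi$, then $\Psi_G$ is a bi-Lipschitz bijection of $\mathbb R^F$ for every graph. The error-free prompt is unique, and it is the only local minimum of $\|\Psi_G(p)-y\|$. An $\epsilon$-bridge prompt can be computed deterministically in time polynomial in the input length and $\log(1/\epsilon)$.*

*(b) If $\Phi>\pi$ and $(\alpha,\kappa)\ne(1/3,1)$, then computing an $\epsilon$-bridge prompt is PPAD-complete. This holds even when $1/\epsilon$, the features and the target are polynomially bounded.*

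The proof of (b) has three steps. We build a network of constant width in which the responses cancel exactly as soon as $\Phi>\pi$. We couple many copies, so that the cancelled directions carry an arbitrary fixed-point problem. Finally, we realize the result on a regular graph. Since the prompt is unconstrained, this last step must also exclude easy solutions far from the origin.

### 4.2 Extending the Threshold to a Batch of Graphs

For graphs $G_1,\dots,G_k$ with targets $y_1,\dots,y_k$, let

$$
\mathrm{RMSE}(p)=\Big(\frac1k\sum_{i=1}^k\|\Psi_{G_i}(p)-y_i\|^2\Big)^{1/2},\qquad \mathrm{OPT}=\inf_p\mathrm{RMSE}(p).
$$

Zero error is now usually impossible, so we ask how closely training can approach the optimum.

**Theorem 3.**

*(a) If $\Phi<\pi$, a prompt with $\mathrm{RMSE}(p)\le(1+\Gamma)\,\mathrm{OPT}+\epsilon$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

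*(b) If $\Phi>\pi$ and $(\alpha,\kappa)\ne(1/3,1)$, there is a constant $\zeta>0$ for which the following is NP-hard. Given two graphs with $N$ nodes in total, their targets and $\epsilon>0$, distinguish $\mathrm{OPT}\le\epsilon$ from $\mathrm{OPT}\ge N^{\zeta}\epsilon$.*

The factor in (a) does not depend on the width, the graphs or the batch size.

### 4.3 Extending Hardness from Designed Weights to Wide Pre-trained Models

The preceding reductions choose the weights, whereas a practitioner is handed a model. The next theorem shows that a typical wide model is already hard.

**Theorem 4.** *Fix $L\ge2$, a rational $\alpha\in(0,1)$ and a constant $C_0$. Let $\Xi\in\mathbb R^{F\times F}$ have independent $\mathcal N(0,1/F)$ entries, and put $n=\lfloor F^{1/50}\rfloor$. With probability $1-o(1)$ as $F\to\infty$, the following holds simultaneously for every rational model with*

$$
\|W_2-\Xi\|_{\mathrm{Fr}}\le n,\qquad \|W_l\|,\ \|W_l^{-1}\|\le F^{C_0}\quad(1\le l\le L).
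$$

*(a) Every instance of the PPAD-complete problem Pure-Circuit with at most $n$ nodes reduces to finding an $\epsilon$-bridge prompt for this model on one graph, with $1/\epsilon\le F^{O(1)}$.*

*(b) Every instance of Positive 1-in-3-SAT with at most $n/2$ variables and clauses in total reduces to the gap problem of Theorem 3(b) for this model, with $\zeta=\zeta(\alpha,L,C_0)>0$.*

*Both reductions are deterministic, run in polynomial time, and read only the model and the instance.*

By homogeneity, the same holds for any constant multiple of the variance, which covers He initialization. The update $W_2-\Xi$ may depend on $\Xi$ in any way. In particular, it may be any matrix of bounded rank and bounded operator norm. This is the size of update described by the lazy and feature-learning width limits over boundedly many training steps (Jacot et al., 2018; Yang and Hu, 2021). The other layers are restricted only by the norm bounds.

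## 5 The Threshold in Numbers

We report no experiments. The values below follow from Definition 2.

**Orthogonal weights.** Here $\Phi=2L\beta$, so the critical slope is $\alpha^*=\tan^2\big(\frac\pi4-\frac\pi{4L}\big)$. Larger slopes are tractable.

| Depth $L$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Critical slope $\alpha^*$ | 0 | 0.172 | 0.333 | 0.446 | 0.528 |

**Two layers.** Here $\Phi<\pi$ exactly when $\kappa<4\alpha/(1-\alpha)^2$. At slope $0.2$ the critical condition number is $1.25$. At slope $0.01$ even orthogonal weights are hard.

**Position of the prompt.** A prompt added just before the last $j$ layers faces a problem of depth $j$. It is therefore tractable whenever $\varphi_j<\pi/2$, whatever the earlier layers are.

## 6 Conclusion

An error-free graph prompt always exists for a full-rank Leaky-ReLU GCN, but the problem of finding it undergoes a sharp transition at aperture $\pi$. The same transition governs batch training, and wide models near Gaussian initialization are hard at every slope.

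The hardness results are worst-case over graphs, so they are consistent with successful training on benchmarks. They do not cover learned inserting patterns or node-specific prompts. We also leave open the critical surface $\Phi=\pi$ and the case of exactly orthogonal weights with slope exactly $1/3$ and $L\ge4$.

# Appendix

## A Theoretical Analysis and Proofs

**Reading Guideline.** A.1 fixes notation and states the cited results. A.2 contains the lemmas shared by the theorems, and A.3 proves the theorems. A.4 contains two lemmas about matrices alone. The algorithms need only Lemmas 1 and 2.

### A.1 Preliminaries and Definitions

Unmarked norms are Euclidean or spectral, and $s_{\min}$ is the least singular value. Replacing $x_i,p$ by $W_1x_i,W_1p$, we assume $W_1=I$. Let $\mathcal D$ be the set of diagonal matrices with entries in $[\alpha,1]$, and put

$$
K_{i,j}=\operatorname{conv}\{D_jW_j\cdots D_iW_i: D_l\in\mathcal D\},\qquad \gamma=\tfrac{1+\alpha}2,\qquad\delta=\tfrac{1-\alpha}2 .
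$$

A *P-matrix* is a square matrix whose principal minors are all positive. We write "poly" for a quantity bounded by $F^{O(1)}$, with constants depending only on the fixed parameters. In all hardness arguments, $L\ge2$ and $\|W_l^{\pm1}\|\le\mathrm{poly}$.

**Preliminary 1 (Complete Problems).** We use the following three results.

1. Computing an exact fixed point of a self-map of a box is in PPAD if the map is given by a circuit with rational constants, addition, $\max$, $\min$ and multiplication by rational constants (Etessami and Yannakakis, 2010).
2. Pure-Circuit is PPAD-complete (Deligkas et al., 2022). An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input if the input is in $\{0,1\}$.
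3. Positive 1-in-3-SAT is NP-complete (Garey and Johnson, 1979). It asks whether a system of equations $u_i+u_j+u_k=1$ has a $\{0,1\}$ solution.

**Definition 3 (Shifted Network).** For $b\in\mathbb R^F$, let $\sigma_b(u)=\sigma(b+u)-\sigma(b)$. For $\mathbf b=(b_1,\dots,b_L)$, let

$$
N_{\mathbf b}=\sigma_{b_L}\circ W_L\circ\cdots\circ\sigma_{b_1}\circ W_1 .
$$

The map $\sigma_b$ is 1-Lipschitz, and $\sigma_b(u)=Du$ for some $D\in\mathcal D$ depending on $b$ and $u$. Coordinatewise, both $\sigma(b+u)-\sigma(u)$ and $\sigma(b)$ lie between $\alpha b$ and $b$. Hence

$$
\|\sigma_b(u)-\sigma(u)\|\le\|b\|. \tag{1}
$$

**Definition 4 (Design).** A *design* of depth $\ell\in\{2,\dots,L\}$ is a finite list of terms $\omega$. Each term has a rational weight $\pi_\omega>0$ and rational matrices $D_{\omega,1},\dots,D_{\omega,\ell}\in\mathcal D$. The weights sum to one. Put

$$
B_\omega=D_{\omega,\ell}W_\ell\cdots D_{\omega,2}W_2,\qquad B=\sum_\omega\pi_\omega B_\omega,\qquad M=B^{-1}\sum_\omega\pi_\omega B_\omega D_{\omega,1}.
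$$

The matrix $B\in K_{2,\ell}$ will always be invertible, and we call $M$ the *response matrix*. A term is *neutral* if $D_{\omega,1}=D_{\omega,\ell}=\gamma I$ and its other matrices are $I$. We write $V=W_\ell\cdots W_2$.

**Definition 5 (Box Map).** For positive half-widths $r=(r_a)$, let $\operatorname{clip}$ be the projection onto $\prod_a[-r_a,r_a]$. Put

$$
\nu(p)=\sigma(p-\operatorname{clip}p),\qquad g_M(p)=M\operatorname{clip}p+\nu(p).
$$

We write $\operatorname{clip}_1$ when all half-widths are $1$.

### A.2 Fundamental Lemmas

#### A.2.1 On the Response to a Prompt

**Lemma 1 (Secant Matrices).** *For all $p,p'$ there is $J\in K_{1,L}$ with $\Psi_G(p')-\Psi_G(p)=\lambda_GJ(p'-p)$. For rational data, $J$ is computable in polynomial time.*

*Proof.* Let $D_{i,l}\in\mathcal D$ hold the difference quotients of $\sigma$ between the two pre-activations at node $i$ and layer $l$, with value $1$ where they coincide. Put $J_i^0=c_iI$ and $J_i^l=D_{i,l}W_l\sum_jS_{ij}J_j^{l-1}$. By induction, $h_i^l(p')-h_i^l(p)=J_i^l(p'-p)$ and $J_i^l\in(S^lc)_iK_{1,l}$. Take $J=\lambda_G^{-1}\sum_iw_iJ_i^L$. ∎

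**Lemma 2 (Cone Bound).** *Let $h=j-i+1$. Suppose that $W_{i+1},\dots,W_j$ have condition number at most $\kappa$ and that $\varphi_h<\pi/2$. Then every $J\in K_{i,j}$ satisfies*

$$
s_{\min}(J)\ge\alpha^h\cos\varphi_h\prod_{l=i}^js_{\min}(W_l).
$$

*Proof.* For $D\in\mathcal D$ we have $\|Dx-\gamma x\|\le\delta\|x\|$. So $D$ turns any vector by at most $\arcsin(\delta/\gamma)=\beta$.

Next we show that a matrix $W$ with singular values in $[1,\kappa]$ maps a circular cone of half-angle $\varphi<\pi/2$ into one of half-angle $T(\varphi)$. Let $e$ be the unit axis of the cone. On the cone, the quadratic form

$$
Q(z)=\tan^2\varphi\,\langle z,e\rangle^2-\|z-\langle z,e\rangle e\|^2
$$

is nonnegative. The form $Q'(u)=Q(W^{-1}u)$ is at most $\tan^2\varphi\,\|u\|^2$ everywhere. On the hyperplane $We^\perp$ it is at most $-\|u\|^2/\kappa^2$. By the Courant–Fischer theorem, its top eigenvalue is at most $\tan^2\varphi$ and all others are at most $-\kappa^{-2}$.

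Let $e'$ be its top unit eigenvector. Then $Q'(u)\ge0$ implies $\|u-\langle u,e'\rangle e'\|\le\kappa\tan\varphi\,|\langle u,e'\rangle|$. The image of the cone without its apex is connected, so $\langle u,e'\rangle$ has constant sign there. This proves the claim.

Fix $x\neq0$. By induction, all vectors $D_jW_j\cdots D_iW_ix$ lie in one cone of half-angle $\varphi_h$. Each has norm at least $\alpha^h\prod_ls_{\min}(W_l)\|x\|$. Its inner product with the unit axis is at least $\cos\varphi_h$ times this number, and that bound is preserved by convex combinations. ∎

#### A.2.2 On Writing Equations into Graphs

**Lemma 3 (Graphs Realize Mixtures).** *Let $f=\sum_{\omega\in\Omega}\pi_\omega N_{\mathbf b^\omega}$ be a rational convex combination of shifted networks, and let $\eta\in(0,1)$. In time polynomial in the input and $1/\eta$, one can construct a simple regular graph with $(F|\Omega|/\eta)^{O(1)}$ nodes such that, for GPF with mean aggregation and mean pooling,*

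$$
\|\Psi_G(p)-\Psi_G(0)-f(p)\|\le\eta\|p\|\qquad\text{for all }p.
$$

*The features are polynomially bounded in $F$, $1/\eta$ and the shifts.*

*Proof.* **The graph.** First consider one sequence $\mathbf b$, and let $d\ge4$ be even. The class $\mathcal V_0$ consists of $d-1$ disjoint $d$-cliques, each labelled by $1,\dots,d$. Each of the classes $\mathcal V_1,\dots,\mathcal V_L$ has $d$ nodes labelled $1,\dots,d$. Join nodes with equal labels in consecutive classes. Put no edges inside $\mathcal V_1$, a clique minus a perfect matching inside each $\mathcal V_j$ with $1<j<L$, and a clique inside $\mathcal V_L$.

This graph is $d$-regular, and $S=(\mathbf A+I)/(d+1)$. Give all nodes of $\mathcal V_j$ the feature $x_j$, with $x_0=0$. Nodes in one class then have equal states at every layer.

**The features.** At $p=0$, the layer-$l$ pre-activation of $\mathcal V_0$ depends only on $x_0,\dots,x_l$. It depends on $x_l$ only along the path $\mathcal V_l\to\mathcal V_{l-1}\to\dots\to\mathcal V_0$. This dependence is a composition of invertible affine maps and copies of $\sigma$. We can therefore solve successively for $x_1,\dots,x_L$ so that these pre-activations are $b_1,\dots,b_L$. Since $L$ is fixed, the features have polynomial size.

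**The error.** Let $\Lambda_l=\prod_{j\le l}\|W_j\|$. Since $S$ is row-stochastic, every increment $h_i^l(p)-h_i^l(0)$ has norm at most $\Lambda_l\|p\|$. The increment of $\mathcal V_0$ at layer $l$ is $\sigma_{b_l}\circ W_l$ applied to an average of the previous increments. This average gives weight $1/(d+1)$ to nodes outside $\mathcal V_0$.

By induction, the final increment of $\mathcal V_0$ is within $2L\Lambda_L\|p\|/d$ of $N_{\mathbf b}(p)$. At most a fraction $L/d$ of the nodes lie outside $\mathcal V_0$. So the pooled increment is within $4L\Lambda_L\|p\|/d$ of $N_{\mathbf b}(p)$.

Now take $\lceil\pi_\omega d|\Omega|\rceil$ disjoint copies of the graph for each $\omega$. Their proportions differ from $(\pi_\omega)$ by at most $2/d$ in $\ell_1$. The total error is at most $(4L+2)\Lambda_L\|p\|/d$, so every even $d\geq\max(4,(4L+2)\Lambda_L/\eta)$ works. ∎

**Remark 1 (Other Aggregations and Tokens).** On a regular graph the row and symmetric normalizations coincide. Using $\mathbf A+I$ or sum pooling multiplies $\Psi_G$ by a known polynomially bounded factor.

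For the token version, add one node with feature $0$, joined to every node of every class $\mathcal V_0$. Use mean aggregation, and reparametrize the token's prompt as $(d+2)p$. The first-layer pre-activation increment is then exactly $p$ on $\mathcal V_0$, and it has norm at most $\|p\|$ elsewhere. The token is at distance $l+1$ from $\mathcal V_l$, so the features can still be solved for layer by layer. A node of $\mathcal V_0$ gives weight $2/(d+2)$ to other classes. The error is again $O(L\Lambda_L\|p\|/d)$.

All later arguments use graphs only through Lemma 3, so they apply to each of these variants. In a batch, we use the same $d$ for both graphs.

**Lemma 4 (Graphs Realize Box Equations).** *Suppose $\|J^{-1}\|\le\mathrm{poly}$ for all $J\in K_{2,\ell}$. Take a depth-$\ell$ design with poly terms and response matrix $M$. Take rational half-widths $r$, a rational vector $y$ and a radius $R$, all of size at most poly. There is $H\le\mathrm{poly}$ with the following property. For every $\eta\in(0,1)$, one can construct a graph $G$ with $(F/\eta)^{O(1)}$ nodes and a target $y_G$, in time polynomial in the input and $1/\eta$, such that:*

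*(a) if $g_M(p)=y$ and $\|p\|\le R$, then $\|\Psi_G(p)-y_G\|\le\eta$;*

*(b) if $\|\Psi_G(p)-y_G\|\le1$, then $\|g_M(p)-y\|\le H^2(\|\Psi_G(p)-y_G\|+\eta)$.*

*Proof.* Let $H\ge\max(2,1/\alpha)$ be an integer that bounds all products $\prod_{l=i}^j\|W_l\|$, all products $\prod_{l=i}^j(\|W_l^{-1}\|/\alpha)$, and $\|J^{-1}\|$ on $K_{2,\ell}$. Choose polynomially bounded integers

$$
R_0\ge R+2H^3(1+\|r\|+H\|y\|),\qquad R_1=HR_0,\qquad R_2=2LH^3FR_1 .
$$

By thresholding its entries, each matrix in $\mathcal D$ is a convex combination of at most $F+1$ diagonal matrices with entries in $\{\alpha,1\}$. Expanding the terms in this way preserves $B$ and $M$, and multiplies their number by at most $(F+1)^\ell$. So assume that all diagonal entries are $\alpha$ or $1$.

Define the shifts of a term $\omega$ coordinatewise.

- In layer $1$, use $+r_a$ where $D_{\omega,1}$ is $1$, and $-r_a$ where it is $\alpha$.
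- In layers $2,\dots,\ell$, use $\pm R_1$ by the same rule.
- In layers after $\ell$, use $+R_2$.

Let $f$ be the resulting mixture, and let $f_\ell$ be the mixture truncated after layer $\ell$.

**Near the origin.** Checking the three intervals of each coordinate shows that the first layer of term $\omega$ equals $D_{\omega,1}\operatorname{clip}p+\nu(p)$. If $\|p\|\le R_0$, the input to every later activation has norm at most $R_1$. That activation then acts as $D_{\omega,l}$ for $l\le\ell$, and as $I$ for $l>\ell$. Hence

$$
f(p)=Q\,g_M(p)\quad\text{for }\|p\|\le R_0,\qquad Q=W_L\cdots W_{\ell+1}B. \tag{2}
$$

Here $\|Q\|\le H$ and $\|Q^{-1}\|\le H^2$.

**Away from the origin.** We claim that

$$
\|f(p)\|\ge\|p\|/H^3-\|r\|\qquad\text{for all }p. \tag{3}
$$

Suppose first that $H\|p\|\le R_2$. Then $f(p)=W_L\cdots W_{\ell+1}f_\ell(p)$. By (1), erasing the first-layer shifts changes $f_\ell(p)$ by at most $H\|r\|$. After erasing them, its value is $J\sigma(p)$ for some $J\in K_{2,\ell}$, which has norm at least $\|p\|/H^2$. This gives (3).

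Suppose next that $H\|p\|>R_2$. Erasing the shifts of layers $1,\dots,\ell$ changes $f(p)$ by at most $LHFR_1\le\|p\|/(2H)$. All terms then become the same shifted network, whose value has norm at least $\|p\|/H$. So $\|f(p)\|\ge\|p\|/(2H)$, which again gives (3).

**Conclusion.** Apply Lemma 3 with accuracy $\eta/R_0\le1/(2H^3)$, and set $y_G=\Psi_G(0)+Qy$. Part (a) follows from (2). If $\|\Psi_G(p)-y_G\|\le1$, then (3) gives

$$
\|p\|/(2H^3)\le1+\|r\|+H\|y\| .
$$

Thus $\|p\|\le R_0$, and (b) follows from (2). ∎

#### A.2.3 On Programming the Response Matrix

**Lemma 5 (Editing a Design).** *Suppose that a design has a neutral term of weight $\pi_0$. Let $A$ be a set of $n$ coordinates. Let $\Delta$ be a rational matrix, supported on the columns in $A$, with*

$$
|\Delta_{ba}|\le\pi_0\delta^2|V_{ba}|/n . \tag{4}
$$

*Then the neutral term can be replaced by $2n$ terms so that $B$ is unchanged and $M$ becomes $M+B^{-1}\Delta$.*

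*Proof.* For $a\in A$, choose a diagonal matrix $T_a$ with entries in $[-1,1]$ such that $\Delta e_a=(\pi_0\delta^2/n)T_aVe_a$. For each $a$ and each sign, use a term of weight $\pi_0/(2n)$ with

$$
D_1=\gamma I\pm\delta e_ae_a^\top,\qquad D_\ell=\gamma I\pm\delta T_a,
$$

and identity matrices in between. Averaged over the sign, $B_\omega$ is $\gamma V$ and $B_\omega D_{\omega,1}$ is $\gamma^2V+\delta^2T_aVe_ae_a^\top$. Summing over $a$ proves the claim. ∎

**Definition 6 (Encoding).** Let $Z$ be an $n\times n$ integer matrix with entries in $[-4,4]$. An *encoding* of $Z$ in a model consists of a design with poly terms that includes a neutral term, a set $A$ of $n$ coordinates with complement $A'$, and a matrix $\Delta$ as in Lemma 5. We require (4) with half its right-hand side. With $\hat M=M+B^{-1}\Delta$, we also require:

- **(E1)** $\|J^{-1}\|\le\mathrm{poly}$ for all $J\in K_{2,\ell}$.
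- **(E2)** $M':=\hat M_{A'A'}$ is block diagonal, and all its blocks equal one P-matrix that depends only on the fixed parameters.
- **(E3)** $\hat M_{AA}-\hat M_{AA'}M'^{-1}\hat M_{A'A}=s(I-Z)$ for some $s$ with $1/\mathrm{poly}\le s\le1$.
- **(E4)** There are $n$ rows $b$ with $\pi_0|V_{ba}|\ge1/\mathrm{poly}$ for all $a\in A$.

By Lemma 5, $\hat M$ is a response matrix, so (E1) gives $\|\hat M\|\le\mathrm{poly}$. We use half-width $1$ on $A$. On $A'$ we use a half-width at most poly that is large enough for the box to contain

$$
\tilde p(z)=-M'^{-1}\hat M_{A'A}\,z\qquad\text{for all }z\in[-1,1]^n .
$$

**Lemma 6 (Decoding).** *Take an encoding of $Z$ and a vector $q\in[-4,4]^n$. Let $y$ equal $sq$ on $A$ and $0$ on $A'$.*

*(a) For every $p$, the vector $z=(\operatorname{clip}p)_A$ satisfies*

$$
\|z-\operatorname{clip}_1(Zz+q)\|\le\mathrm{poly}\cdot\|g_{\hat M}(p)-y\| .
$$

*(b) If $z=\operatorname{clip}_1(Zz+q)$, there is $p$ with $g_{\hat M}(p)=y$, $(\operatorname{clip}p)_A=z$ and $\|p\|\le\mathrm{poly}$.*

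*Proof.* We first show that $\|u-u'\|\le C\|g_{M'}(u)-g_{M'}(u')\|$ for a constant $C$. This is a standard property of P-matrices (compare Cottle et al., 1992), and it suffices to prove it for one block $P$.

Taking difference quotients gives $g_P(u)-g_P(u')=(P\Theta+\Theta')(u-u')$. Here $\Theta$ and $\Theta'$ are diagonal, with $\theta_b\in[0,1]$ and $\alpha(1-\theta_b)\le\theta'_b\le1-\theta_b$. We have

$$
\det(P\Theta+\Theta')=\sum_{X}\det P_{XX}\prod_{b\in X}\theta_b\prod_{b\notin X}\theta'_b>0,
$$

because every principal minor is positive and $\theta_b+\theta_b'\ge\alpha$. By compactness the inverses are uniformly bounded.

(a) The $A'$-part of $g_{\hat M}(p)-y$ is $g_{M'}(p_{A'})-g_{M'}(\tilde p(z))$. So $p_{A'}$, and hence also its clipping, is within $C\|g_{\hat M}(p)-y\|$ of $\tilde p(z)$. By (E3), the $A$-part is

$$
s(z-Zz-q)+\nu(p)_A+\hat M_{AA'}\big((\operatorname{clip}p)_{A'}-\tilde p(z)\big).
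$$

Thus $z+\nu(p)_A/s$ is within $\mathrm{poly}\cdot\|g_{\hat M}(p)-y\|$ of $Zz+q$. A coordinate $\nu(p)_a$ is nonzero only if $z_a=\pm1$, and it then has the sign of $z_a$. Therefore $\operatorname{clip}_1(z+\nu(p)_A/s)=z$. Since clipping is 1-Lipschitz, (a) follows.

(b) Take $p_{A'}=\tilde p(z)$ and $p_A=z+\sigma^{-1}\big(s(Zz+q-z)\big)$. ∎

**Lemma 7 (Encodings Give Hardness).** *Suppose that an encoding of every $n\times n$ matrix $Z$ as in Definition 6 can be computed in polynomial time for a given model. Then the two reductions stated in Theorem 4(a) and (b) exist for this model and this $n$.*

*Proof.* In both reductions, we pad with unused variables to reach dimension $n$.

**Pure-Circuit.** Define $Z$ and $q$ row by row. For the output of a NOR gate with inputs $u,v$, the corresponding coordinate of $Zz+q$ is $-4z_u-4z_v-4$. For the two outputs of a PURIFY gate with input $u$, the coordinates are $4z_u+2$ and $4z_u-2$.

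Suppose $z\in[-1,1]^n$ and $\|z-\operatorname{clip}_1(Zz+q)\|_\infty\le0.1$. Read $z_i\ge0.9$ as $1$, read $z_i\le-0.9$ as $0$, and read all other values as $\bot$.

- The NOR expression is at least $3.2$ if both inputs are $0$, and at most $-3.6$ if some input is $1$.
- Both PURIFY expressions are at least $1.6$ if the input is $1$, and at most $-1.6$ if it is $0$. In every case one of them has absolute value at least $2$.

So all gates are satisfied. Now apply Lemma 4 to $g_{\hat M}(p)=y$, with $\epsilon=\eta$ a sufficiently small inverse polynomial. By Lemmas 4(b) and 6(a), every $\epsilon$-bridge prompt yields such a $z$.

**Positive 1-in-3-SAT.** For each variable $u_i$, add a variable $u_i'$ and the equation $u_i+u_i'=1$. Write the resulting system as $Cz=\mathbf 1$. It has at most $n$ equations, each with at most three unit coefficients. It is solvable in $\{-1,0,1\}^n$ exactly when the instance is satisfiable.

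The first box equation is $g_{\hat M}(p)=y$ for $Z=2I$ and $q=0$. The fixed points of $z\mapsto\operatorname{clip}_1(2z)$ are the vectors in $\{-1,0,1\}^n$. Moreover, $\|z-\operatorname{clip}_1(2z)\|_\infty\le0.1$ places $z$ within $0.1$ of one of them in each coordinate.

For the second equation, let $\iota$ be the coordinate embedding that assigns the equations to distinct rows from (E4). Regard $C$ as acting on the coordinates in $A$. By (E4), there is $s'\ge1/\mathrm{poly}$ such that $\Delta+s'\iota C$ satisfies (4). Hence $\hat M+s'B^{-1}\iota C$ is also a response matrix. Give it the same half-widths and the target $y+s'B^{-1}\iota\mathbf 1$. The two residuals then differ by

$$
s'B^{-1}\iota(Cz-\mathbf 1),\qquad z=(\operatorname{clip}p)_A .
$$

If the instance is satisfiable, Lemma 6(b) gives a common exact solution of norm at most $R=\mathrm{poly}$.

Conversely, suppose that both residuals have norm at most $1/P_1$, for a sufficiently large $P_1\le\mathrm{poly}$. Then $z$ is within $0.1$ of some $\hat z\in\{-1,0,1\}^n$, and $\|Cz-\mathbf 1\|_\infty\le0.1$. The integer vector $C\hat z-\mathbf 1$ has entries of size at most $0.4$, so it vanishes.

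Apply Lemma 4 to both equations with $\eta=1/(4FH^2P_1)$. In the satisfiable case, $\mathrm{OPT}\le\eta$. Otherwise, Lemma 4(b) shows that every prompt has error at least $(4F-1)\eta$ on one of the two graphs, so $\mathrm{OPT}\ge F\eta$. The graphs have $N\le F^{O(1)}$ nodes, so $F\ge N^\zeta$ for a constant $\zeta>0$. ∎

### A.3 Proofs of the Theorems

#### A.3.1 Existence: Proof of Theorem 1

Let $N_{\mathbf 0}$ be the network with zero shifts. It is a homeomorphism, and its inverse is computed one layer at a time. If all features were zero, positive homogeneity would give $\Psi_G(p)=\lambda_GN_{\mathbf 0}(p)$. Since $\sigma$ is 1-Lipschitz, in general

$$
\|\Psi_G(p)-\lambda_GN_{\mathbf 0}(p)\|\le\prod_l\|W_l\|\sum_j(w^\top S^L)_j\|x_j\|\qquad\text{for all }p .
$$

Let $R$ be a rational upper bound for the right-hand side. The continuous map

$$
u\longmapsto y+u-\Psi_G\big(N_{\mathbf 0}^{-1}(u/\lambda_G)\big)
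$$

sends $y+[-R,R]^F$ into itself. By Brouwer's theorem it has a fixed point $u$, and $p=N_{\mathbf 0}^{-1}(u/\lambda_G)$ is error-free. The map is given by a polynomial-size circuit of the kind in Preliminary 1, which proves membership in PPAD. ∎

#### A.3.2 Below the Threshold: Proof of Theorems 2(a) and 3(a)

Let $\Lambda=\prod_l\|W_l\|$. By Lemma 2, all matrices in $K=K_{1,L}$ have singular values in $[\Lambda/\Gamma,\Lambda]$. By Lemma 1, $\Psi_G$ is bi-Lipschitz, and by Theorem 1 it is onto. It is therefore a homeomorphism, which gives uniqueness and the statement about local minima.

**The algorithm.** Let $f$ be a map with computable secant matrices in $K$, such as $\Psi_G/\lambda_G$. We show how to reach $\|f(p)-y\|\le\epsilon$. After a rational rescaling, the singular values on $K$ lie in $[\mu,1]$ for a rational constant $\mu>0$. We use a minimum-norm iteration in the style of Gilbert (1966) and Zhang et al. (2020), with exact secants in place of gradients.

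Start at $p=0$. At a point $p$ with residual $v=y-f(p)$ and $\|v\|>\epsilon$, pick any $g\in K^\top v$. Every element of this convex set has norm between $\mu\|v\|$ and $\|v\|$. Compute the secant matrix $J$ between $p$ and $p+g/2$, and put $g'=J^\top v$.

- If $\langle g',g\rangle\ge\|g\|^2/2$, move to $p+g/2$. The new residual satisfies
$$
\|v-Jg/2\|^2\le\|v\|^2-\|g\|^2/4\le(1-\mu^2/4)\|v\|^2 .
$$
- Otherwise, replace $g$ by $g+t(g'-g)\in K^\top v$ with $t=\mu^2/8$, and try again. The new squared norm is at most
$$
(1-t)\|g\|^2+4t^2\|v\|^2\le(1-\mu^2/16)\|g\|^2 .
$$

Since $\|g\|\ge\mu\|v\|$, the second case occurs only a constant number of times between moves. After each move, round $p$ to a fixed grid, with error at most $\epsilon\mu^2/16$. The residual still contracts by the factor $1-\mu^2/16$, and all bit lengths stay polynomial. This proves Theorem 2(a).

**Batches.** Write $\lambda_i=\lambda_{G_i}$ and $\bar\lambda=(\frac1k\sum_i\lambda_i^2)^{1/2}$, and put

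$$
f=\frac{\sum_i\lambda_i\Psi_{G_i}}{\sum_i\lambda_i^2},\qquad y=\frac{\sum_i\lambda_iy_i}{\sum_i\lambda_i^2}.
$$

The secant matrices of $f$ lie in $K$ by convexity. Compute $p$ with $\|f(p)-y\|\le\epsilon/(\Gamma\bar\lambda)$. For any $p^*$, the Cauchy–Schwarz inequality gives $\|f(p^*)-y\|\le\mathrm{RMSE}(p^*)/\bar\lambda$. Hence

$$
\bar\lambda\Lambda\|p-p^*\|\le\Gamma\,\mathrm{RMSE}(p^*)+\epsilon .
$$

The function RMSE is $\bar\lambda\Lambda$-Lipschitz, so $\mathrm{RMSE}(p)\le(1+\Gamma)\mathrm{RMSE}(p^*)+\epsilon$. Taking the infimum over $p^*$ proves Theorem 3(a). ∎

#### A.3.3 Above the Threshold: Proof of Theorems 2(b) and 3(b)

Let $\ell\ge2$ be the first index with $\varphi_\ell>\pi/2$. We may assume that

$$
\varphi_{\ell-1}<\pi/2<\varphi_\ell . \tag{5}
$$

Indeed, suppose $\varphi_{\ell-1}=\pi/2$, which forces $\ell\ge3$. If $\kappa>1$, decreasing it slightly to another rational number gives (5). If $\kappa=1$, then $\sin\frac{\pi}{2(\ell-1)}=\frac{1-\alpha}{1+\alpha}$ is a rational number in $(0,1)$. By Niven's theorem on rational sines of rational multiples of $\pi$, it equals $1/2$. This is the excluded case $\alpha=1/3$.

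Take the constant-size weights and design of Lemma 8, and mark them with a superscript $\circ$. Let $d_0$ be their dimension and $a_0$ the distinguished coordinate. For $n\ge3$, let $U=I_n-\frac2n\mathbf 1\mathbf 1^\top$. This matrix is rational and orthogonal, and its entries have absolute value at least $1/n$. Set $F=nd_0$ and

$$
W_2=U\otimes W_2^\circ,\qquad W_l=I_n\otimes W_l^\circ\ \ (2<l\le\ell),\qquad W_l=I\ \ (l>\ell).
$$

All singular values lie in $[1,\kappa]$. Use the design $D_{\omega,l}=I_n\otimes D^\circ_{\omega,l}$. Then

$$
B=U\otimes B^\circ,\qquad V=U\otimes V^\circ,\qquad M=I_n\otimes M^\circ .
$$

The mixing matrix $U$ cancels from $M$, but it makes every entry of $V$ of size $\Omega(1/n)$.

Let $A=\{(i,a_0):1\le i\le n\}$. Given $Z$, let $Y$ equal $I-Z$ on $A\times A$ and zero elsewhere, and put $\Delta=sBY$. The entries of $\Delta$ are $O(s\sqrt n)$, while the right-hand side of (4) is $\Omega(n^{-2})$. So we can take $s$ to be a small constant times $n^{-3}$.

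We check that this is an encoding, with $\hat M=M+sY$.

- (E1) follows from Lemma 2 and $\varphi_{\ell-1}<\pi/2$.
- (E2) holds because deleting row and column $a_0$ from $M^\circ$ leaves a P-matrix.
- (E3) holds because $\det M^\circ=0$, so the Schur complement of that P-matrix in $M^\circ$ is zero.
- (E4) holds for every row.

Lemma 7 gives both hardness statements, and Theorem 1 gives membership in PPAD. All shifts and inverse accuracies in the construction are polynomially bounded, and hence so are the features and targets. ∎

#### A.3.4 Wide Models: Proof of Theorem 4

Work on the event of Lemma 9, and put $W=W_2$. Take $\ell=2$ and the design that consists of one neutral term. Then $V=W$, $B=\gamma W$ and $M=\gamma I$. Condition (E1) holds because $K_{2,2}=\mathcal DW$.

Let $A$ be the block given by Lemma 9. For $a\in A$, consider the compact convex set

$$
\big\{(W^{-1}\operatorname{diag}(t)We_a)_A:\ t\in[-1,1]^F\big\}.
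$$

Its support function at $v$ is $\sum_b|W_{ba}|\,|(W^{-\top}v)_b|\ge n^2\|v\|$. So it contains the ball of radius $n^2$.

The columns of $(1-\gamma)I-Z$ have norm at most $5\sqrt n$. For large $F$ there are therefore $t_a\in[-1,1]^F$ with

$$
\frac{\delta^2}{2n\gamma}\big(W^{-1}\operatorname{diag}(t_a)We_a\big)_A=\big((1-\gamma)I-Z\big)e_a\qquad(a\in A). \tag{6}
$$

Put $\Delta e_a=\frac{\delta^2}{2n}\operatorname{diag}(t_a)We_a$ for $a\in A$. Then $\hat M_{AA}=I-Z$, $\hat M_{AA'}=0$ and $\hat M_{A'A'}=\gamma I$. So (E2) and (E3) hold with $s=1$, and Lemma 9 gives (E4).

To compute an encoding, try every block of $n$ consecutive coordinates. For each block, solve (6) by linear programming and look for $n$ rows whose entries in the block all have size at least $1/F$. Some block passes both tests, and any such block gives an encoding. Lemma 7 completes the proof. ∎

### A.4 Further Mathematical Discussion

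#### A.4.1 The Cone Bound Is Sharp

**Lemma 8 (A Singular Design).** *Assume (5). There are a dimension $d_0$, rational matrices $W_2,\dots,W_\ell$ with singular values in $[1,\kappa]$, a depth-$\ell$ design with a neutral term, and a coordinate $a_0$, such that:*

*(i) $V$ has no zero entry;*

*(ii) $\det M=0$;*

*(iii) deleting row and column $a_0$ from $M$ leaves a P-matrix.*

*Proof.* For all weights considered below, $B$ is invertible by Lemma 2 and (5).

**Step 1: a planar chain.** Let $P$ be the orthogonal projection onto a line in $\mathbb R^2$, and put $E=\alpha I+(1-\alpha)P$. A vector at angle $\arctan(1/\sqrt\alpha)$ from the line is mapped to one at angle $\arctan\sqrt\alpha$ from it. The difference is exactly $\beta$.

Put $\Sigma=\operatorname{diag}(1,\kappa)$. Choosing the lines one after another, we can make

$$
u=E_\ell\Sigma E_{\ell-1}\cdots\Sigma E_1(1,0)^\top
$$

have angle $\varphi_\ell\in(\pi/2,\pi)$ with the first axis. Then $u_1<0$. For any choice of lines, the vector

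$$
u'=E_\ell\Sigma\cdots E_2\Sigma(1,0)^\top
$$

has angle at most $\varphi_{\ell-1}<\pi/2$ with the first axis, so $u_1'>0$.

The condition $u_1<0$ is open. For a large integer $m$, we may therefore assume that the $l$-th line is parallel or perpendicular to $(\sqrt{\rho_l},\sqrt{1-\rho_l})$, where $\rho_l=j_l/m$ with an integer $0<j_l<m$.

**Step 2: making the factors diagonal.** Consider real functions on the permutations $\tau$ of $\{1,\dots,m\}$, with the inner product of the uniform distribution. Thus $d_0=m!$. Let $e$ be the constant function $1$, and put

$$
\chi_{i,l}(\tau)=\mathbf 1\{\tau(i)\le j_l\},\qquad \xi_{i,l}=\frac{\chi_{i,l}-\rho_le}{\sqrt{\rho_l(1-\rho_l)}} .
$$

For fixed $l$, the $\xi_{i,l}$ are unit vectors orthogonal to $e$, and $\sum_i\xi_{i,l}=0$. By symmetry, their pairwise inner products equal $-1/(m-1)$. This Gram matrix does not depend on $l$. Hence there is an orthogonal matrix $O_l$ with $O_le=e$ and $O_l\xi_{i,l-1}=\xi_{i,l}$ for all $i$. Put

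$$
W_l=O_l\big(\kappa I-(\kappa-1)\Pi_e\big),
$$

where $\Pi_e$ is the orthogonal projection onto $e$, a rational matrix. Then $W_l$ acts as $\Sigma$ from the basis $(e,\xi_{i,l-1})$ to the basis $(e,\xi_{i,l})$.

Multiplication by $\chi_{i,l}$ is a diagonal matrix. It preserves the plane spanned by $e$ and $\xi_{i,l}$, and acts there as the projection onto $(\sqrt{\rho_l},\sqrt{1-\rho_l})$. Multiplication by $1-\chi_{i,l}$ acts as the complementary projection. So there is $D_{i,l}\in\mathcal D$, with entries in $\{\alpha,1\}$, that acts on this plane as $E_l$.

Take the design with terms $i=1,\dots,m$ and equal weights. Term $i$ follows the planar chain, so

$$
B_iD_{i,1}e=u_1e+u_2\xi_{i,\ell},\qquad B_ie=u_1'e+u_2'\xi_{i,\ell}.
$$

Averaging over $i$ removes the second components. Therefore $Me=(u_1/u_1')e$, and $M$ has a negative eigenvalue. It follows that $M$ has a negative principal minor, since otherwise $\det(tI+M)$ would be positive for all $t>0$.

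**Step 3: perturbation.** Having a negative principal minor is an open condition. Add a neutral term of small rational weight, rescaling the other weights. Perturb $O_\ell$ so that $V$ has no zero entry, which excludes only a null set of orthogonal matrices. Then approximate each $O_l$ by a rational orthogonal matrix. Such matrices are dense, as one sees by approximating products of reflections. The negative minor and property (i) persist.

**Step 4: tuning to singularity.** For $t\in[0,1]^{d_0}$, replace every $D_{\omega,1}$ by $\gamma I+(D_{\omega,1}-\gamma I)\operatorname{diag}(t)$. This preserves $B$ and the neutral term, and changes the response matrix to

$$
M(t)=\gamma I+(M-\gamma I)\operatorname{diag}(t).
$$

The matrix $M(0)$ is a P-matrix, and $M(\mathbf 1)$ is not. Raise the coordinates of $t$ from $0$ to $1$ one at a time, and stop when a principal minor first vanishes. Each minor is affine in each coordinate, so the stopping point is rational.

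Let $a_0$ be the coordinate being raised, and let $X$ be the index set of a vanishing minor. Minors that avoid $a_0$ did not change during this last move, so they are positive. In particular, $a_0\in X$.

Now reset $t_b=0$ for all $b\notin X$. The principal minor on any set $X'$ becomes $\gamma^{|X'\setminus X|}$ times the previous minor on $X'\cap X$. This gives (ii) and (iii). ∎

#### A.4.2 Matrices Near a Gaussian Matrix

**Lemma 9.** *Let $\Xi$ and $n$ be as in Theorem 4. With probability $1-o(1)$, every invertible $W$ with $\|W-\Xi\|_{\mathrm{Fr}}\le n$ has a block $A$ of $n$ consecutive columns such that*

$$
\sum_b|W_{ba}|\,|(W^{-\top}v)_b|\ge n^2\|v\|\qquad\text{for all }a\in A\text{ and all }v\text{ supported on }A. \tag{7}
$$

*Moreover, at least $n$ rows $b$ satisfy $|W_{ba}|\ge1/F$ for all $a\in A$.*

*Proof.* **The event.** Let $\delta_0>0$ be a small absolute constant, and set

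$$
m_1=64n^2,\qquad\tau=\frac{\delta_0}{4m_1},\qquad\rho=n^2\tau^{-3/2}=\Theta(n^5),\qquad k=\lceil F/n^{12}\rceil .
$$

Divide the first $128n^{29}$ coordinates into $2n^{26}$ groups, each consisting of $m_1$ blocks of $n$ consecutive coordinates. Call their union $A^*$. Let $\Pi_0$ project onto the right singular vectors belonging to the $k$ smallest singular values of $\Xi$. With probability $1-o(1)$, all of the following hold.

- **(G1)** $\|\Xi\|\le3$, and $\|\Xi^\top z\|\ge\|z\|/2$ for every $z$ with at most $\delta_0F$ nonzero entries.
- **(G2)** Each column of $\Xi$ has at most $2\tau F$ entries of absolute value below $2\tau/\sqrt F$.
- **(G3)** $\|\Xi\Pi_0\|=O(k/F)=O(n^{-12})$.
- **(G4)** $\|\Pi_0v\|\ge\frac12\sqrt{k/F}\ge\frac12n^{-6}$ for every unit vector $v$ supported on $A^*$.

Property (G1) consists of the standard norm and restricted isometry bounds (Vershynin, 2018). Property (G2) follows from Chernoff's inequality and a union bound, since each entry is that small with probability at most $1.6\tau$.

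Property (G3) is the bound on intermediate singular values (Szarek, 1991; Wei, 2017). It states that, for absolute constants $C,c>0$, the $k$-th smallest singular value of an $F\times F$ standard Gaussian matrix is at most $Ck/\sqrt F$ with probability at least $1-Ce^{-ck}$.

For (G4), the range of $\Pi_0$ is a uniformly random $k$-dimensional subspace, and $|A^*|=o(k)$ because $k\ge n^{38}$. So (G4) is the usual subspace embedding bound for a random projection.

Fix this event. Write $W=\Xi+E$ with $\|E\|_{\mathrm{Fr}}\le n$.

**An averaging claim.** Let $v_1,\dots,v_m$ be orthonormal, and let $\Pi$ be an orthogonal projection with $\|\Pi W^{-\top}v_j\|\le r$ for all $j$. Then their span contains a unit vector $v$ such that $z=W^{-\top}v$ satisfies

$$
\|\Pi z\|\le2r,\qquad\|E^\top z\|\le2n\|z\|/\sqrt m . \tag{8}
$$

Indeed, the restriction of $\Pi W^{-\top}$ to the span has squared Frobenius norm at most $mr^2$. So it has norm at most $2r$ on a subspace of dimension at least $3m/4$. The image of that subspace under $W^{-\top}$ has the same dimension. Some vector $z$ in an orthonormal basis of the image therefore has $\|E^\top z\|^2\le4n^2/(3m)$. Rescaling it gives (8).

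**Small entries.** Call a column of $W$ *spread* if at most $3\tau F$ of its entries have absolute value below $\tau/\sqrt F$. If $\|Ee_a\|^2\le\tau^3$, then at most $\tau F$ entries of $Ee_a$ exceed $\tau/\sqrt F$ in absolute value, so column $a$ is spread by (G2). Hence at most $n^2/\tau^3=O(n^8)$ columns are not spread, and at least $n^{26}$ groups consist entirely of spread columns.

Every block in such a group satisfies the last assertion of the lemma, because $3\tau nF=o(F)$ and $\tau/\sqrt F\ge1/F$. Suppose, for a contradiction, that all these blocks violate (7).

**One block.** In each such block there are a column $a$ and a unit vector $v$, supported on the block, that violate (7). Put $z=W^{-\top}v$. Outside the at most $3\tau F$ rows where column $a$ is small, $z$ has $\ell_1$ norm at most $\vartheta=n^2\sqrt F/\tau$.

At most $\tau F$ of the remaining entries exceed $\vartheta/(\tau F)$. After removing them too, the rest has squared Euclidean norm at most $\vartheta^2/(\tau F)=\rho^2$. Thus $z$ has norm at most $\rho$ outside a set of at most $4\tau F$ rows.

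**One group.** Apply the averaging claim to the $m_1$ vectors obtained in a group. Let $\Pi$ set to zero the union of their exceptional rows, which has size at most $4\tau Fm_1=\delta_0F$. We obtain a unit vector $v$ supported on the group such that $z=W^{-\top}v$ has $\|\Pi z\|\le2\rho$ and $\|E^\top z\|\le\|z\|/4$. By (G1),

$$
1=\|W^\top z\|\ge\tfrac12(\|z\|-2\rho)-6\rho-\tfrac14\|z\| .
$$

So $\|z\|\le32\rho$.

**All groups.** Apply the claim again, with $\Pi=I$, to the vectors obtained from $n^{26}$ different groups. We obtain a unit vector $v$ supported on $A^*$ such that $z=W^{-\top}v$ has $\|z\|=O(n^5)$ and $\|E^\top z\|=O(n^{-7})$. Since $v=\Xi^\top z+E^\top z$, properties (G3) and (G4) give

$$
\tfrac12n^{-6}\le\|\Pi_0v\|\le\|\Xi\Pi_0\|\,\|z\|+\|E^\top z\|=O(n^{-7}).
$$

This is false for large $F$, which proves the lemma. ∎
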